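\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\xks{\x_k^\star}
\def\cX{\mathcal{X}}
\def\cO{\mathcal{O}}
\def\Rn{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Reg{\mathbf{Reg}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{A Short Proof of the Dynamic Regret Bound for Inexact Proximal Online Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\cO(1+W_K+E_K)$ bound of Dixit, Bedi, Tripathi, and Rajawat on the expected dynamic regret of inexact proximal online gradient descent, where $W_K$ is the path length and $E_K$ is the cumulative mean gradient error. The longest part of the original proof bounds the subgradients along the trajectory. We replace that part, together with the separate bound on the cumulative tracking error, by one application of Jensen's inequality. The argument is pathwise, starts from first-order optimality, and covers the whole original range of step sizes. For deterministic errors on $\Rn^n$, it gives the theorem under exactly the original assumptions. Read literally, the original statement is false for some random errors and for some constrained problems, as two examples show. On $\Rn^n$, and more generally whenever the iterates are interior points, as the original proof presumes, we obtain the bound on every instance for which it is true.
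\end{abstract}

\section{Introduction}
In target tracking, formation control, and streaming signal recovery, the optimization problem changes before there is time to solve it. The objective is often a smooth loss plus a non-differentiable regularizer, and the gradient of the loss is known only approximately. A natural response is to take one proximal gradient step per time slot with whatever gradient is available. This is the inexact proximal online gradient descent (IP-OGD) algorithm.

Such an algorithm is judged by its dynamic regret, the total excess cost over the moving optimum. For strongly convex smooth losses and Lipschitz regularizers, the main theorem of Dixit \emph{et al.} \cite[Theorem 1]{dixit} states that
\begin{align}\label{goal}
\EE[\Reg_K]\leq\cO(1+W_K+E_K).
\end{align}
Its proof has three lemmas. The first shows that one update contracts the distance to the optimum, and the second sums the resulting recursion. The third and longest converts distance into cost. It expresses a subgradient at the iterate through the gradient mapping, bounds that mapping, and solves the recursion a second time to get a bound that is uniform in time.

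The proof given here needs no uniform bound on the iterates or on their subgradients. Each tracking error is at most a convex combination of the previous one and the latest disturbance, and each excess cost is at most a fixed convex function $\varphi$ of the tracking error. By Jensen's inequality, the regret is then at most the sum of $\varphi$ over the disturbances.

\subsection{Related work and contributions}
Path-length bounds originate in \cite{zinkevich}. For strongly convex smooth losses, the method of summing a one-step contraction appears in \cite{mokhtari}. Sums of squared distances are used in \cite{zhang}, and a squared path length also appears in the analysis of the online elastic net in \cite{fosson}.

Three later analyses are closest to this one. Ajalloeian, Simonetto, and Dall'Anese \cite[Theorem 3]{ajalloeian} give the shortest proof that we know of, and also allow errors in the proximal step. They assume bounded subgradients over the domain, which takes the place of the third lemma of \cite{dixit} and cannot hold for a strongly convex cost on $\Rn^n$. Shames and Farokhi \cite[Lemma 6]{shames} avoid that assumption by deriving a subgradient bound of the same form as in \cite{dixit}. Syed, Dall'Anese, and Hu \cite{syed} obtain mean-square tracking bounds by solving a sequence of semidefinite programs (SDPs). In \cite[Sec. 6]{syed} they convert these into regret bounds using smoothness and the fact that the gradient at the optimum is bounded by the Lipschitz constant of the regularizer. We use the same observation. Table \ref{table} compares the arguments.

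The two one-round estimates in Lemma \ref{lem1} are thus known, and we prove them in full. That averaging cannot increase a sum of convex functions is also classical \cite{hlp}. The contributions are (a) the use of this principle to pass directly from the one-round estimates to the regret; and (b) a converse and two counterexamples that determine the correct scope of \eqref{goal}.

\begin{table}[h]
\centering
\caption{Regret analyses of IP-OGD for strongly convex losses}\label{table}
\begin{tabular}{cllc}
\hline
Reference & From distance to cost & Tracking recursion & Covers $\Rn^n$\\
\hline
\cite{dixit} & Derived subgradient bound & Summed, and separately unrolled & Yes\\
\cite{ajalloeian} & Assumed subgradient bound & Summed & No\\
\cite{syed} & Growth at the optimum & In mean square, through SDPs & Yes\\
This work & Growth at the optimum & Summed once & Yes\\
\hline
\end{tabular}
\end{table}

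\textbf{Notations:} Vectors are set in boldface, and $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ are the Euclidean norm and inner product. Constants hidden in $\cO(\cdot)$ do not depend on $K$.

\section{Problem Formulation}
The setting is that of \cite{dixit}. Let $\cX\subseteq\Rn^n$ be convex. In round $k\geq1$ the learner plays $\x_k\in\cX$ and pays $h_k(\x_k)$, where $h_k=f_k+g_k$, the loss $f_k$ is differentiable, and the regularizer $g_k$ is convex. The learner then sees $g_k$ and the inexact gradient $\nabla f_k(\x_k)+\e_k$. With $\xks:=\arg\min_{\x\in\cX}h_k(\x)$, the dynamic regret is
\begin{align}
\Reg_K:=\sum_{k=1}^K[h_k(\x_k)-h_k(\xks)].
\end{align}
Write $d_k:=\norm{\x_k-\xks}$ for the tracking error and $w_k:=\norm{\xks-\x_{k-1}^\star}$ for the drift, and let
\begin{align}
W_K:=\sum_{k=2}^Kw_k,\qquad E_K:=\sum_{k=1}^K\EE\norm{\e_k},\qquad Q_K:=\sum_{k=1}^K\EE\norm{\e_k}^2.
\end{align}
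Since $W_K$ stands outside the expectation in \eqref{goal}, the costs and $\x_1$ are taken to be deterministic. The errors may be random, biased, and arbitrarily dependent.

\section{The IP-OGD Algorithm: Assumptions and Performance}
Given a step size $\alpha>0$, the IP-OGD update is
\begin{align}\label{update}
\x_{k+1}=\arg\min_{\bu\in\cX}\ g_k(\bu)+\frac{1}{2\alpha}\norm{\bu-\x_k+\alpha(\nabla f_k(\x_k)+\e_k)}^2 .
\end{align}
As in \cite{dixit}, the minimizers $\xks$ and $\x_{k+1}$ are understood to exist. Under the assumptions below they do whenever $\cX$ is closed.

\subsection{Assumptions}
The following are the assumptions of \cite{dixit}, required for all $k$ and all $\x,\y\in\cX$.
\begin{itemize}
\item[\textbf{A1.}] \textbf{Lipschitz continuity:} $\norm{\nabla f_k(\x)-\nabla f_k(\y)}\leq L\norm{\x-\y}$ and $|g_k(\x)-g_k(\y)|\leq L_g\norm{\x-\y}$.
\item[\textbf{A2.}] \textbf{Strong convexity:} $\ip{\nabla f_k(\x)-\nabla f_k(\y),\x-\y}\geq\mu\norm{\x-\y}^2$, where $0<\mu\leq L$.
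\item[\textbf{A3.}] \textbf{Bounded variations:} $w_k\leq\sigma$ and $\EE\norm{\e_k}\leq\gamma$.
\end{itemize}
Throughout, $0<\alpha<2\mu/L^2$, so that $\rho:=(1-2\alpha\mu+\alpha^2L^2)^{1/2}$ lies in $[0,1)$. We also write
\begin{align}
G:=\sup_k\norm{\nabla f_k(\xks)}.
\end{align}
If $\cX=\Rn^n$, or if the optima are interior to $\cX$, first-order optimality gives $G\leq L_g$; see \eqref{interior}. Other domains are discussed in Sec. \ref{scope}.

\subsection{Regret Bounds}
The proof uses two estimates, both about a single round.

\begin{lem}\label{lem1}
Under \textbf{(A1)-(A2)}, every realization of the errors satisfies
\begin{align}\label{contract}
\norm{\x_{k+1}-\xks}\leq\rho d_k+\alpha\norm{\e_k}
\end{align}
and, if $G<\infty$,
\begin{align}\label{growth}
h_k(\x_k)-h_k(\xks)\leq\varphi(d_k),\qquad\text{where }\ \varphi(t):=(G+L_g)t+\tfrac{L}{2}t^2 .
\end{align}
\end{lem}

Appendix \ref{appA} derives both from the definitions in a few lines. The regret bound follows directly.

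\begin{thm}\label{thm1}
Let \textbf{(A1)-(A3)} hold, let $0<\alpha<2\mu/L^2$, and let $G<\infty$, which is automatic for $\cX=\Rn^n$. Then
\begin{align}\label{explicit}
\EE[\Reg_K]\leq\frac{G+L_g}{1-\rho}\big(d_1+W_K+\alpha E_K\big)+\frac{L}{(1-\rho)^2}\Big(\frac{d_1^2}{2}+\sigma W_K+\alpha^2Q_K\Big).
\end{align}
Hence $\EE[\Reg_K]\leq\cO(1+W_K+E_K)$ for all deterministic errors, and for all random errors with
\begin{align}\label{cond}
Q_K=\cO(1+W_K+E_K).
\end{align}
\end{thm}

\begin{IEEEproof}
Set $d_0:=0$ and define the disturbances
\begin{align*}
u_1:=\frac{d_1}{1-\rho},\qquad u_k:=\frac{w_k+\alpha\norm{\e_{k-1}}}{1-\rho}\quad(k\geq2).
\end{align*}
By \eqref{contract} and the triangle inequality,
\begin{align}\label{average}
d_k\leq\rho\,d_{k-1}+(1-\rho)u_k\qquad(k\geq1).
\end{align}
Since $\varphi$ is nondecreasing and convex on $[0,\infty)$, this gives $\varphi(d_k)\leq\rho\varphi(d_{k-1})+(1-\rho)\varphi(u_k)$. Sum over $k\leq K$ and use $\sum_k\varphi(d_{k-1})\leq\sum_k\varphi(d_k)$, which holds because $\varphi(d_0)=0$. Together with \eqref{growth}, we obtain
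\begin{align}\label{pathwise}
\Reg_K\leq\sum_{k=1}^K\varphi(d_k)\leq\sum_{k=1}^K\varphi(u_k).
\end{align}
Now \eqref{explicit} follows on using $\frac12(w_k+\alpha\norm{\e_{k-1}})^2\leq\sigma w_k+\alpha^2\norm{\e_{k-1}}^2$ and taking expectations. For deterministic errors, \textbf{(A3)} gives $Q_K\leq\gamma E_K$.
\end{IEEEproof}

Condition \eqref{cond} holds whenever $\EE\norm{\e_k}^2\leq C\,\EE\norm{\e_k}$ for a constant $C$, and so for all uniformly bounded random errors. Each term on the right of \eqref{pathwise} involves at most one error, which is why no independence is needed. Being pathwise, \eqref{pathwise} also holds for costs chosen adaptively.

The derivation of \eqref{pathwise} applies to any nondecreasing convex $\varphi$ with $\varphi(0)=0$ and $h_k(\x_k)-h_k(\xks)\leq\varphi(d_k)$. If each $h_k$ almost surely has a subgradient of norm at most $D$ at $\x_k$, the choice $\varphi(t)=Dt$ gives
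\begin{align}\label{linear}
\EE[\Reg_K]\leq\frac{D}{1-\rho}\big(d_1+W_K+\alpha E_K\big),
\end{align}
with no condition on $G$ or $Q_K$. If $\cX$ is bounded and $G<\infty$, then \eqref{growth} permits the same choice with $D=G+L_g+\frac L2\operatorname{diam}\cX$, and \eqref{cond} is again unnecessary.

\section{Scope of the Regret Bound}\label{scope}
The printed statement of \cite[Theorem 1]{dixit} mentions neither \eqref{cond} nor $G<\infty$. Its proof, however, takes two things for granted. A subgradient bound proved in expectation is applied on every sample path, and the normal cone of $\cX$ at each new iterate is set to zero, which means that the iterate is an interior point. Whenever the first step is legitimate, \eqref{linear} already gives the conclusion. The examples below show that neither of our conditions can simply be deleted. In both, $\mu=L=L_g=\alpha=1$, $x_1=0$, $g_k(x)=|x|$, and \textbf{(A1)-(A3)} hold.

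\textbf{Rare large errors:} Let $\cX=\Rn$ and $f_k(x)=x^2/2$, so that $x_k^\star=0$ and $W_K=0$. Let the errors be independent, with $e_k=\pm(k+1)^2$ with probability $\frac12(k+1)^{-4}$ each and $e_k=0$ otherwise. They have zero mean and unit variance, and $E_K=\sum_{k\leq K}(k+1)^{-2}<1$. The update gives $|x_{k+1}|=\max\{|e_k|-1,0\}$, so $h_{k+1}(x_{k+1})=\frac12\max\{e_k^2-1,0\}$. Therefore
\begin{align*}
\EE[\Reg_K]=\frac12\sum_{k=1}^{K-1}\big(1-(k+1)^{-4}\big)\geq\frac{15}{32}(K-1),
\end{align*}
and \eqref{goal} fails. It thus fails even if \textbf{(A3)} is read as a bound on the mean squared error.

\textbf{Steep losses at the boundary:} Let $\cX=[-1,1]$, $e_k=0$, and $f_k(x)=x^2/2+(-1)^k(k+2)x$. The objective in \eqref{update} equals $h_k$ up to a constant, so $x_{k+1}=x_k^\star=(-1)^{k+1}$. Each round $k\geq2$ contributes $2(k+2)$ to the regret. Hence $\Reg_K\geq K^2$ for $K\geq2$, while $W_K=2(K-1)$ and $E_K=0$, and \eqref{goal} fails again.

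For interior iterates, the next lemma shows that the two conditions exclude only instances on which \eqref{goal} is false.

\begin{lem}\label{lem2}
Let \textbf{(A1)-(A3)} hold, and let $\x_2,\x_3,\ldots$ be interior to $\cX$ almost surely, as they are for $\cX=\Rn^n$. Set $R:=\max\{d_1,(\sigma+\alpha\gamma)/(1-\rho)\}$ and $c:=G+L_g+\sigma/\alpha$. Then
\begin{align}\label{converse}
G\leq L_g+2\gamma+\frac{2\rho R}{\alpha},\qquad Q_K\leq2cE_K+\frac{8}{\mu\alpha^2}\EE[\Reg_{K+1}].
\end{align}
Consequently, \eqref{goal} holds if and only if \eqref{cond} holds.
\end{lem}

The lemma is proved in Appendix \ref{appB}. It is not used in the proof of Theorem \ref{thm1}.

\section{Conclusion}
The dynamic regret bound for IP-OGD follows from two one-round estimates and one use of convexity, without any control of subgradients along the trajectory. The resulting inequality bounds the regret on each sample path by a sum of terms that each depend on one drift and one error. For unconstrained problems, it yields the $\cO(1+W_K+E_K)$ rate on exactly those instances satisfying the original assumptions for which that rate is correct.

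\appendices
\section{Proof of Lemma \ref{lem1}}\label{appA}
\subsection{Preliminaries}
If $F$ is differentiable and $\z$ minimizes $F+g_k$ over $\cX$, then
\begin{align}\label{opt}
\ip{\nabla F(\z),\bu-\z}+g_k(\bu)-g_k(\z)\geq0\qquad\text{for all }\bu\in\cX.
\end{align}
To see this, compare $\z$ with $\z+t(\bu-\z)$, use the convexity of $g_k$, divide by $t$, and let $t\downarrow0$. Taking $\bu=\z-\varepsilon\nabla F(\z)$ with small $\varepsilon>0$ shows that
\begin{align}\label{interior}
\norm{\nabla F(\z)}\leq L_g\qquad\text{if $\z$ is interior to $\cX$.}
\end{align}

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
Let $\y:=\x_{k+1}-\xks$ and $\bv:=\x_k-\xks-\alpha(\nabla f_k(\x_k)-\nabla f_k(\xks))$. Expanding the square and using \textbf{(A1)-(A2)} gives $\norm{\bv}^2\leq(1-2\alpha\mu+\alpha^2L^2)d_k^2=\rho^2d_k^2$. The gradient at $\x_{k+1}$ of the quadratic in \eqref{update} is
\begin{align}\label{pdef}
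\p=\nabla f_k(\xks)+\e_k+(\y-\bv)/\alpha .
\end{align}
Apply \eqref{opt} to each of the minimizers $\xks$ and $\x_{k+1}$, with the other as $\bu$, and add. The terms in $g_k$ cancel and leave $\ip{\p-\nabla f_k(\xks),\y}\leq0$, that is, $\norm{\y}^2\leq\ip{\bv-\alpha\e_k,\y}$. The Cauchy--Schwarz inequality gives \eqref{contract}.

At distance $s$ from $\xks$, \textbf{(A1)} gives $\norm{\nabla f_k}\leq G+Ls$. Along the segment from $\xks$ to $\x_k$, the function $f_k$ therefore increases by at most $Gd_k+\frac L2d_k^2$, and $g_k$ by at most $L_gd_k$. This is \eqref{growth}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem2}}\label{appB}
We keep the notation of Appendix \ref{appA}. As in \cite[Lemma 3]{dixit}, the starting point is optimality at the interior point $\x_{k+1}$. By \eqref{interior} we have $\norm{\p}\leq L_g$, so \eqref{pdef} yields
\begin{align}\label{reverse}
\norm{\nabla f_k(\xks)+\e_k}\leq L_g+(\norm{\y}+\rho d_k)/\alpha .
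\end{align}
Combining \eqref{reverse} with \eqref{contract} gives $\norm{\nabla f_k(\xks)}\leq L_g+2\norm{\e_k}+2\rho d_k/\alpha$. The left side is deterministic, and $\EE d_k\leq R$ by induction from \eqref{average}. Taking expectations proves the bound on $G$.

Combining \eqref{reverse} instead with $\norm{\y}\leq d_{k+1}+\sigma$ gives $\norm{\e_k}\leq c+s_k$, where $s_k:=(d_k+d_{k+1})/\alpha$. Multiply by $2\norm{\e_k}$ and use $2s_k\norm{\e_k}\leq s_k^2+\norm{\e_k}^2$ to get
\begin{align}\label{square}
\norm{\e_k}^2\leq2c\norm{\e_k}+s_k^2\leq2c\norm{\e_k}+\frac{2}{\alpha^2}\big(d_k^2+d_{k+1}^2\big).
\end{align}
By \textbf{(A2)}, $f_k(\x_k)-f_k(\xks)\geq\ip{\nabla f_k(\xks),\x_k-\xks}+\frac\mu2d_k^2$, so \eqref{opt} gives $h_k(\x_k)-h_k(\xks)\geq\frac\mu2d_k^2$. Summing \eqref{square} over $k\leq K$ and taking expectations proves the bound on $Q_K$.

Finally, $W_{K+1}+E_{K+1}\leq W_K+E_K+\sigma+\gamma$, so \eqref{goal} and \eqref{converse} imply \eqref{cond}. Since $G<\infty$, the reverse implication is Theorem \ref{thm1}.\hfill$\blacksquare$

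\end{document}
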